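# Auditing Embedding-Bias: How Many Replicates Does a Conditional Independence Test Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of conditional independence of $X$ and $Y$ given a text $Z$ that adjusts only for an embedding of $Z$ is biased by what the embedding discards, and the sample alone cannot reveal this bias. Replicates, that is, fresh draws of $X$ or $Y$ at an observed text, identify it. We determine how many are needed. For bounded variables, $n$ observations and $N$ sequentially chosen replicates, the smallest expected conditional covariance detectable by a test that is valid under every null distribution is of order
$$\frac1{\sqrt n}+\sqrt{\frac{\delta\log(e/\delta)}{N}}+\frac{\log(eN)}{N}.$$
Here $\delta$ bounds the mean squared error of the embedded regressions and need not be known. When $\delta=o(n^{-1/2})$, we find the exact threshold. If $c>c^*$, an audit with $c\sqrt n\log n$ replicates makes the embedded Generalised Covariance Measure test uniformly asymptotically valid for every embedding, at no cost in local power. If $c<c^*$, no valid test matches that power. For the one-sided test of level $\alpha$, $c^*=\varphi(z_{1-\alpha})/(\alpha\sqrt{2\pi e})$. The constant comes from a sharp inequality for stopped Brownian motion. The corresponding rule keeps replicating a text while the unbiased estimate of its squared regression error stays positive.

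## 1 Introduction

Conditional independence (CI) hypotheses $H_0\colon X\perp\!\!\!\perp Y\mid Z$ are increasingly tested with a text or an image in the role of $Z$. A common approach regresses $X$ and $Y$ on an embedding $\psi(Z)$ and asks whether the residuals are correlated, as in the Generalised Covariance Measure (GCM) of Shah and Peters (2020). Thams and Lundborg (2026) show that this test is biased by the covariance of the parts of the two regressions that the embedding misses. Their robust test is valid under a declared tolerance for the bias, but the sample cannot confirm the tolerance. In their experiments, richer embeddings exposed almost none of the insufficiency, and it took replicates to identify it.

This leaves open what it costs to dispense with the tolerance. Without replicates, a test that is valid under every null distribution has no power (Shah and Peters, 2020). One replicate at each of the $n$ texts removes the bias, but this amounts to repeating the study.

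**Example 1.1.** An archive holds $n$ posts $Z_i$, with a score $X_i$ of a generated comment and a score $Y_i$ of a generated summary. An analyst wants to know whether the two generating systems shared information beyond the post. The embedded GCM test rejects. The analyst can run either system again on any post, at a price, and wants to rule out an artifact of the embedding with as few runs as possible.

With a good embedding, far fewer than $n$ runs suffice. The bias is a product of two regression errors, so a null distribution that imitates a signal of size $n^{-1/2}$ must have a mean squared regression error of at least that size. It can have errors of size $x$ on a fraction $n^{-1/2}x^{-2}$ of the texts, for any $x$ between $n^{-1/4}$ and $1$. Excluding one such size takes about $\sqrt n$ replicates. We show that the costs of the different sizes must be paid separately, and we compute their total.

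The paper is organized as follows. In Section 2, we construct a tolerance that is certified by replicates and show that the resulting test is rate-optimal for every sample size, budget and degree of insufficiency. In Section 3, we find the exact budget at which the ordinary embedded test can be made valid without losing power.

### 1.1 Related work

**CI testing and embeddings.** Simnacher et al. (2026) prove that embedded tests are valid when the embedding is sufficient. Thams and Lundborg (2026, Proposition B.2) show that replicates identify the bias, without studying how many are required. The conditional randomization test (Candès et al., 2018) needs no sufficiency but redraws $X$ at all $n$ observations. Liu, Mukherjee and Robins (2023) give tests that can falsify the rate conditions behind the GCM, though not verify them.

**Allocating replicates.** Estimating the variance of a conditional expectation is a classical problem of nested simulation (Sun, Apley and Staum, 2011; Zhang and Chen, 2026), with error of order $N^{-1/2}$ at a fixed distribution. Spreading a budget over geometric scales is Levin's work investment strategy (Levin, 1987; Berman, Raskhodnikova and Yaroslavtsev, 2014). That strategy already points to a budget of $\sqrt n$ up to logarithmic factors. Our estimator combines it with randomized multilevel sums (Giles, 2008; Rhee and Glynn, 2015) and sequential screening.

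The closest work on sequential allocation concerns finding or counting biased coins in a population (Chandrasekaran and Karp, 2014; Jamieson, Haas and Recht, 2016; Lee and Valiant, 2021). There the coins are separated by a gap. In our problem errors of all sizes must be excluded at once, and this determines both the logarithm and the constant.

**Stopped Brownian motion.** Square-root boundaries go back to Breiman (1967) and Shepp (1967), and Davis (1976) used them with scale-invariant supermartingales to find sharp moment inequalities. We apply his method to an integral of likelihood ratios. Decoupling the texts by charging a price per draw is an idea from bandit theory (Weber, 1992).

### 1.2 Notation

We observe $n$ independent copies of $(X,Y,Z)\sim P$. The variables $X$ and $Y$ are real-valued, possibly after reduction to summaries, and $Z$ takes values in an infinite space with measurable singletons. The predictors $\hat m_X$ and $\hat m_Y$ are arbitrary fixed functions of $\psi(Z)$, for instance fitted on a separate sample, and may change with $n$. Put
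$$r_X:=X-\hat m_X(\psi(Z)),\qquad \Delta_X:=\mathbb E[r_X\mid Z],$$
and likewise for $Y$. Let $\mathcal P$ be the set of all distributions with $|r_X|,|r_Y|\le1$, and let $\mathcal P_0$ be the subset satisfying $H_0$. With $R:=r_Xr_Y$, the target is
$$\theta(P):=\mathbb E[\operatorname{Cov}(X,Y\mid Z)]=\mathbb E[R]-\mathbb E[\Delta_X\Delta_Y].$$
We measure insufficiency by
$$D(P):=\tfrac12\,\mathbb E[\Delta_X^2+\Delta_Y^2]\in[0,1].$$
In the notation of Thams and Lundborg (2026), $\mathbb E[\Delta_X^2]$ equals $R^2_\psi(X)\sigma^2_\psi(X)$ plus the mean squared estimation error of $\hat m_X$.

Logarithms are natural and $0\log(e/0):=0$. We write $\varphi$ and $z_q$ for the standard normal density and quantiles, and $C$ for absolute constants that may change between occurrences. Appendix A contains the proofs.

## 2 Testing with replicates

### 2.1 Definitions

A *replicate* of $X$ at text $i$ is a draw from the conditional law of $X$ given $Z=Z_i$, independent of everything else given $Z_i$. We record its residual. Replicates of $Y$ are defined in the same way.

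**Definition 2.1 (Budget).** A procedure has *budget* $N$ if it sees the sample and then draws at most $N$ replicates. The text and the variable of each draw may depend on everything seen so far and on external randomness.

Fix $\alpha\in(0,1/2)$. A test is *valid* if it rejects with probability at most $\alpha$ under every $P\in\mathcal P_0$, however poor the embedding. Let $\varepsilon^*(n,N,\delta)$ be the infimum of the $\varepsilon>0$ for which some valid test with budget $N$ has power at least $1-\alpha$ at every $P\in\mathcal P$ with $D(P)\le\delta$ and $|\theta(P)|\ge\varepsilon$. The insufficiency thus enters only the power requirement.

### 2.2 Certifying a tolerance

At a single text with no regression error, the product of two means of $k$ replicates estimates $\Delta_X\Delta_Y$ with variance of order $k^{-2}$. A sequential estimator makes this variance exponentially small in the expected cost.

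**Lemma 2.2 (One text).** *For every $m\ge e$, there is a procedure that draws on average at most $C\log m$ replicates at a given text and returns $(\tilde b,\tilde D)$ such that*
$$\mathbb E[\tilde b\mid Z]=\Delta_X\Delta_Y,\qquad \mathbb E[\tilde D\mid Z]=\tfrac12(\Delta_X^2+\Delta_Y^2),$$
$$\mathbb E[\tilde b^2+\tilde D^2\mid Z]\le C\big(\Delta_X^2+\Delta_Y^2+1/m\big).$$

Averaging over randomly chosen texts estimates the bias in the sample, $b_n:=\frac1n\sum_i\Delta_X(Z_i)\Delta_Y(Z_i)$, together with a bound on the error of that estimate.

**Proposition 2.3 (Certified tolerance).** *For every $\eta\in(0,1)$ and $N\geq1$, there is a procedure with budget $N$ that returns $(\hat b,\hat B)$ such that, for every $P\in\mathcal P$, with probability at least $1-\eta$,*
$$|\hat b-b_n|\le\hat B\le C_\eta\Big(\sqrt{\frac{D(P)\log(e/D(P))}{N}}+\frac{\log(eN)}N\Big).$$

### 2.3 Detecting dependence at the optimal rate

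Take $\eta=\alpha/2$, let $\bar R$ be the sample mean of the $R_i$, and reject when
$$|\bar R-\hat b|>\hat B+\sqrt{8/(\alpha n)}.\tag{1}$$

**Theorem 2.4 (Optimal rate).** *For all $n,N\ge1$ and $\delta\in[0,1]$,*
$$\varepsilon^*(n,N,\delta)\asymp\frac1{\sqrt n}+\sqrt{\frac{\delta\log(e/\delta)}N}+\frac{\log(eN)}N,$$
*with constants depending only on $\alpha$. The test (1) is valid and attains this rate for all $\delta$ simultaneously.*

The root-$n$ rate of a test that knows $\mathbb E[X\mid Z]$ and $\mathbb E[Y\mid Z]$ is therefore attainable exactly when
$$N\gtrsim n\,\delta\log(e/\delta)+\sqrt n\log(en).$$
This gives the insufficiency an operational meaning. Until the second term takes over, $\delta\log(e/\delta)$ is the number of replicates needed per observation.

The saving requires access to both variables.

**Proposition 2.5 (Replicating one variable).** *If only $X$ can be replicated, then $\varepsilon^*(n,N,0)\ge c_\alpha N^{-1/2}$ for some $c_\alpha>0$.*

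## 3 Auditing the embedded test

### 3.1 The exact threshold

The embedded GCM statistic is $T_n:=\sqrt n\,\bar R/\hat s_R$, where $\hat s_R^2$ is the sample variance of the $R_i$. The embedded test rejects when $T_n\in\mathcal R$, where $\mathcal R$ is either $(z_{1-\alpha},\infty)$ or $\{t:|t|>z_{1-\alpha/2}\}$. Its local power function is $\beta(h):=P(h+\xi\in\mathcal R)$ for standard normal $\xi$.

This test is justified when $D(P)=o(n^{-1/2})$. That is the case for an embedding that is mean-sufficient for both variables, with regressions converging at the rate assumed by Thams and Lundborg (2026). An *audit* is a procedure that draws replicates and then passes or fails. The *audited test* rejects when $T_n\in\mathcal R$ and the audit passes. Define
$$c^*:=\frac1{\sqrt{2\pi e}}\,\sup_{h\ne0}\frac{\log(\beta(h)/\alpha)}{|h|}.$$

**Theorem 3.1 (Exact replicate cost).**

*(i) Let $c>c^*$ and $s_0\in(0,1)$. There are audits with budget $c\sqrt n\log n$ such that*
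$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}P(T_n\in\mathcal R\text{ and the audit passes})\le\alpha.$$
*These audits pass with probability tending to one along every sequence $P_n\in\mathcal P$ with $\sqrt n\,D(P_n)\to0$ and $\liminf_n\operatorname{Var}_{P_n}(R)>s_0^2$.*

*(ii) For every $h\ne0$, there are $Q_n\in\mathcal P$ with $D(Q_n)=0$ and $\theta(Q_n)=h/\sqrt n$ for large $n$, under which $T_n\to N(h,1)$, with the following property. For every $c>0$, every sequence of tests with budget $c\sqrt n\log n$ and $\limsup_n\sup_{P\in\mathcal P_0}P(\mathrm{reject})\le\alpha$ satisfies*
$$\limsup_{n\to\infty}Q_n(\mathrm{reject})\le\alpha\exp\big(\sqrt{2\pi e}\;c\,|h|\big).$$

Above $c^*$, the audited test is asymptotically valid for every embedding, and it makes the same decision as the embedded test when $D(P)=o(n^{-1/2})$. Below $c^*$, the bound in (ii) is smaller than $\beta(h)$ for some $h$. Every valid test, of whatever form, then loses power even though the embedding is perfect.

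For the one-sided test, $\log\beta$ is concave, so
$$c^*=\frac{\varphi(z_{1-\alpha})}{\alpha\sqrt{2\pi e}}.$$
At $\alpha=0.05$, this gives $c^*\approx0.50$. For the two-sided test, $c^*\approx0.30$.

The audit does not have to show that the bias is negligible. It suffices that a bias of $h$ standard errors passes with probability at most $\alpha/\beta(h)$. This is why a finite multiple of $\sqrt n\log n$ preserves the full power.

### 3.2 Searching for errors of unknown size

The standardized sum of the replicates at a text behaves like a Brownian motion $W$ whose drift is the regression error. Let $P_x$ be the law with drift $x$, and let
$$L_x(t):=\cosh(xW_t)\,e^{-x^2t/2}$$
be the likelihood ratio of a drift of size $x$ and random sign against no drift. For a given bias, texts with errors of size $x$ have frequency proportional to $x^{-2}$. Weighting all sizes equally on a logarithmic scale thus leads to the measure $x^{-3}dx$.

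**Theorem 3.2 (Search inequality).** *Let $\gamma:=\sqrt{\pi e/8}$.*

*(i) For every $\epsilon>0$, there is an $M\ge2$ such that, for all stopping times $\tau$ with $\mathbb E_0\tau<\infty$,*
$$\int_0^\infty\mathbb E_0\big[L_x(\tau)\,1\{L_x(\tau)\ge M\}\big]\frac{dx}{x^3}\le(\gamma+\epsilon)\,\mathbb E_0\tau.$$

*(ii) For the same stopping times,*
$$\int_0^\infty\mathbb E_0\Big[\frac{(L_x(\tau)-1)^2}{L_x(\tau)+1}\Big]\frac{dx}{x^3}\le C\,\mathbb E_0\tau.$$

*(iii) Let $\tau^*:=\inf\{t\ge1:W_t^2\le t\}$, and for $H\geq2$ let*
$$K_H:=\mathbb E_0[\tau^*\wedge H],\qquad I_H:=\int_{H^{-1/2}}^\infty P_x(\tau^*>H)\frac{dx}{x^3}.$$
*Then $P_0(\tau^*>H)\le2/H$. As $H\to\infty$, $K_H\to\infty$ and $\liminf I_H/K_H\ge\gamma$.*

The expectation in (i) is the probability, under a drift of size $x$, of stopping with strong evidence for it. By (i), all sizes compete for one budget. Part (iii) identifies the best use of that budget. In terms of replicates $\xi_1,\xi_2,\dots$, the rule $\tau^*$ continues while
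$$\Big(\sum_j\xi_j\Big)^2-\sum_j\xi_j^2=\sum_{j\ne l}\xi_j\xi_l>0,$$
that is, while the unbiased estimate of $\Delta_X^2$ is positive. The audit of Appendix A.7 starts this rule at randomly chosen texts and scales. The sizes $x\in[n^{-1/4},1]$ span $\frac14\log n$ on the logarithmic scale, and $4\gamma=\sqrt{2\pi e}$.

## 4 Discussion

When both variables can be replicated, the tolerance of an embedded test can be certified, and the quality of the embedding affects only the cost. That cost is a vanishing fraction of the sample size whenever the insufficiency vanishes. Theorem 2.4 also shows that, in the worst case, insufficiency bounded away from zero requires a number of replicates proportional to $n$.

Our results assume bounded residuals and the freedom to choose where to replicate, so they do not cover replicates that merely happen to occur in a corpus. The lower bound in Theorem 3.1 is proved for binary residuals, and particular noise distributions may allow a smaller constant. The threshold is a first-order asymptotic, and we have not tuned the audit for finite samples. The sharp constant for $n^{-1/2}\lesssim\delta\ll1$ remains open.

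## Appendix A. Proofs

We write $\Delta:=\max(|\Delta_X|,|\Delta_Y|)$. The *cost* of a procedure is the number of replicates it draws.

### A.1 Proof of Lemma 2.2

We work conditionally on the text. For $u\in(0,1]$ and $m\ge e$, the *screen* $F(u,m)$ proceeds in rounds $l=0,1,\dots$. Round $l$ draws $k_l:=\lceil2^lu^{-2}\rceil$ fresh replicates of each variable. Let $A_l$ be the larger of the two absolute means.

- If $A_l<u$, stop with $F=0$.
- Otherwise, if $k_lA_l^2\ge16\log m$, stop with $F=1$.
- Otherwise, continue.

The screen stops at the latest when $2^l\ge16\log m$.

**Lemma A.1.** *(i) If $\Delta\le u/2$, then $P(F=1)\le C/m$, and the cost has second moment at most $Cu^{-4}$.*

*(ii) If $\Delta>0$, then $P(F=0)\le C(u/\Delta)^4$, and the expected cost is at most $C(u^{-2}+\Delta^{-2}\log m)$.*

*Proof.* Hoeffding's inequality gives $P(|A_l-\Delta|\ge y)\le4e^{-k_ly^2/2}$.

(i) If $A_l\ge u$, then $A_l-\Delta\ge A_l/2$. Round $l+1$ is therefore reached with probability at most $4e^{-2^l/8}$, which gives the bound on the cost. Stopping with $F=1$ in round $l$ has probability at most
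$$4\exp\big(-\max(2^l,16\log m)/8\big)\le4e^{-2^l/16}/m.$$
Summing over $l$ bounds $P(F=1)$.

(ii) The first claim is trivial if $\Delta<2u$. Otherwise $F=0$ requires $A_l<\Delta/2$ for some $l$. This has probability at most $4\sum_le^{-2^l\Delta^2/(8u^2)}\le C(u/\Delta)^4$.

The rounds up to and including the first one with $k_l\ge64\Delta^{-2}\log m$ cost at most $C(u^{-2}+\Delta^{-2}\log m)$. From that round on, continuing requires $A_l<\Delta/2$. The remaining expected cost is thus at most $\sum_l8k_{l+1}e^{-k_l\Delta^2/8}\le C\Delta^{-2}$. ∎

*Proof of Lemma 2.2.* Let $J:=\lceil\log_4m\rceil$. Let $F_j$ denote the screen $F(2^{-j},m)$ for $0\le j<J$, and put $F_{-1}:=0$ and $F_J:=1$.

Independently for $j=0,\dots,J$, activate level $j$ with probability $4^{-j}$. An active level runs its own copies of $F_j$ and $F_{j-1}$. It also computes independent means $\bar x,\bar x',\bar y,\bar y'$, each of $4^j$ fresh replicates, the first two of $X$ and the last two of $Y$. It contributes
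$$4^j(F_j-F_{j-1})\,\big(\bar x\bar y,\ \tfrac12(\bar x\bar x'+\bar y\bar y')\big)$$
to the sum $(\tilde b,\tilde D)$. The expectations telescope, which proves unbiasedness.

The levels are independent, so each coordinate has variance at most
$$\sum_{j=0}^J4^jq_j(\Delta^2+4^{-j})^2,\qquad q_j:=P(F_j\ne F_{j-1}).$$
If $\Delta\le2^{-j-1}$ and $j<J$, then $q_j\le C/m$, and these terms sum to at most $C/m$. If $\Delta\le2^{-J-1}$, the last term is at most $4^{1-J}\le4/m$. If $\Delta>2^{-j-1}$, then
$$q_j\le P(F_j=0)+P(F_{j-1}=0)\le C(2^j\Delta)^{-4},$$
where the case $j=0$ uses $\Delta\le1$. Each such term is at most $C4^{-j}$, and they sum to at most $C\Delta^2$. The squared means are at most $\Delta^2$, so the second-moment bound follows.

By Lemma A.1, the expected cost is at most
$$\sum_{j=0}^J C4^{-j}\big(4^j+1\{\Delta>2^{-j-1}\}\,\Delta^{-2}\log m\big)\le C\log m.\qquad∎$$

### A.2 Proof of Proposition 2.3 and the upper bound in Theorem 2.4

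Condition on the sample, and let $D_n$ be the sample mean of $\frac12(\Delta_X^2+\Delta_Y^2)$. A *run* applies Lemma 2.2 at a uniformly chosen text. For an absolute constant $C_0\geq1$, its output has mean $(b_n,D_n)$ and second moments at most $C_0(D_n+1/m)$, and its expected cost is at most $C_0\log m$.

Let $a:=\eta/(8C_0)$ and $k_1:=\lfloor aN/\log(eN)\rfloor$. If $k_1=0$, return $(\hat b,\hat B)=(0,1)$. This satisfies the claim, because $|b_n|\le1$ and $\log(eN)/N>a$.

Otherwise, make $k_1$ runs with $m=eN$, and let $\bar D$ be the mean of their second coordinates. By Chebyshev's inequality, there is a $C_1=C_1(\eta)\ge1$ such that $|\bar D-D_n|\le D_n/2+C_1/k_1$ with probability at least $1-\eta/4$. On this event,
$$\hat D:=\min\{1,\ 2\max(\bar D,0)+2C_1/k_1\}\quad\text{satisfies}\quad D_n\le\hat D\le3D_n+4C_1/k_1.$$

Next make $k_2:=\lfloor aN/\log(e/\hat D)\rfloor\ge k_1$ runs with $m=e/\hat D$. Let $\hat b$ be the mean of their first coordinates, and put $\hat B:=(8C_0\hat D/(\eta k_2))^{1/2}$. Given a first stage with $D_n\le\hat D$, Chebyshev's inequality yields $|\hat b-b_n|\le\hat B$ with probability at least $1-\eta/4$.

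The expected total cost is at most $2C_0aN$, so it exceeds $N$ with probability at most $\eta/4$. In that case, stop at the budget and return $(0,1)$. Finally, $D_n\le4D(P)/\eta$ with probability at least $1-\eta/4$.

Outside these four exceptional events,
$$\hat B^2\le C_\eta\frac{\hat D\log(e/\hat D)}N,\qquad \hat D\le C_\eta\max\Big\{D(P),\frac{\log(eN)}N\Big\}.$$
Since $y\log(e/y)$ is increasing and concave on $[0,1]$ and vanishes at $0$, the proposition follows.

For the test (1), note that $\bar R-b_n$ is a mean of $n$ independent variables bounded by $2$, with expectation $\theta(P)$. With probability at least $1-\alpha$, therefore, $|\bar R-\hat b-\theta(P)|$ is at most the threshold in (1) and $\hat B$ obeys its bound. On this event, the test does not reject if $\theta(P)=0$, and it rejects if $|\theta(P)|$ exceeds twice the threshold. ∎

### A.3 Proof of Theorem 3.2

Let $k:=\sqrt{\pi/2}$. Define $g(u):=0$ for $|u|\le1$ and
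$$g(u):=\frac k2\int_1^{|u|}\Big(\frac{u^2}{s^2}-1\Big)e^{s^2/2}\,ds\qquad\text{for }|u|>1.$$
Then $g\ge0$ and $g'$ is locally Lipschitz. For $u>1$,
$$g'(u)=ku\int_1^us^{-2}e^{s^2/2}ds,\qquad g''(u)=\frac{g'(u)+ke^{u^2/2}}u,\qquad g'''(u)=ke^{u^2/2}.$$
On $(1,\infty)$, the function $g-\frac u2g'+\frac12g''$ has derivative $\frac12(g'-ug''+g''')=0$. Its limit at $1$ is $k\sqrt e/2=\gamma$.

Put $U_t:=W_t/\sqrt t$ and $G_t:=t\,g(U_t)$, with $G_0:=0$. Itô's formula applies because $g'$ is absolutely continuous. It shows that, under $P_0$ and for each $t_0>0$,
$$G_t-\gamma\int_{t_0}^t1\{|U_s|>1\}\,ds,\quad t\ge t_0,\quad\text{is a local martingale.}\tag{A.1}$$

Let $f(y,u):=\cosh(yu)e^{-y^2/2}$, so that $L_x(t)=f(x\sqrt t,U_t)$. As $u\to\infty$,
$$g(u)\sim ku^{-3}e^{u^2/2}\sim\int_{y_0}^\infty f(y,u)\frac{dy}{y^3},\tag{A.2}$$
both for fixed $y_0>0$ and for $y_0=1/u$. The first relation follows from l'Hôpital's rule. The second is Laplace's method at $y=u$, since the range $[1/u,u/2]$ contributes at most $u^2e^{3u^2/8}$.

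By (A.2), $\mathbb E_0g(W_1)<\infty$. Localization in (A.1) and Fatou's lemma give $\mathbb E_0G_{\tau\vee t_0}\le t_0\mathbb E_0g(W_1)+\gamma\mathbb E_0\tau$. Letting $t_0\downarrow0$ yields
$$\mathbb E_0G_\tau\le\gamma\,\mathbb E_0\tau.\tag{A.3}$$

(i) Substituting $y=x\sqrt\tau$, the left-hand side equals
$$\mathbb E_0\Big[\tau\int_0^\infty f(y,U_\tau)\,1\{f(y,U_\tau)\ge M\}\frac{dy}{y^3}\Big].$$
For $M\ge2$, the condition $f(y,u)\ge M$ forces $y>1/|u|$ and $u^2\ge2\log M$. By (A.2), for large $M$ the inner integral is at most $(1+\epsilon/\gamma)g(U_\tau)$. Now apply (A.3).

(ii) Let $v:=\max(|u|,1)$. For $y\le1/v$, we have $|f(y,u)-1|\le y^2v^2$. Hence, by (A.2),
$$\int_0^\infty\frac{(f-1)^2}{f+1}\frac{dy}{y^3}\le\frac{v^2}2+\int_{1/v}^\infty(f+1)\frac{dy}{y^3}\le C(1+g(u)).$$
The same substitution and (A.3) complete the proof.

(iii) On $\{W_1^2>1\}$, the martingale $W_t^2-t$ vanishes at $\tau^*$. Optional stopping gives, for $t\geq1$,
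$$\mathbb E_0[(W_t^2-t)1\{\tau^*>t\}]=\mathbb E_0(W_1^2-1)_+\le1.$$
Survival from $t$ to $2t$ requires $|W|$ to stay above $\sqrt t$. By the reflection principle, this has conditional probability at most $|U_t|-1\le U_t^2-1$. Thus $P_0(\tau^*>2t)\le1/t$.

If $\mathbb E_0\tau^*$ were finite, Wald's identity would give $\mathbb E_0[W_{\tau^*}^2-\tau^*]=0$. But this variable is nonpositive, and it is negative on $\{W_1^2<1\}$. Hence $K_H\to\infty$.

By (A.2), $G_t\le C_H\big(1+\int_1^\infty L_x(t)x^{-3}dx\big)$ for $t\in[1,H]$. The right-hand side is a martingale, so (A.1) with $t_0=1$ is a true martingale on $[1,H]$. Since $G_{\tau^*}=0$,
$$\mathbb E_0[G_H1\{\tau^*>H\}]=\mathbb E_0g(W_1)+\gamma(K_H-1).$$
For $\epsilon\in(0,1)$, (A.2) gives $\int_1^\infty f(y,u)y^{-3}dy\ge(1-\epsilon)g(u)-C_\epsilon$ for all $u$. The event $\{\tau^*>H\}$ is invariant under $W\mapsto-W$, so
$$I_H=\mathbb E_0\Big[1\{\tau^*>H\}\,H\int_1^\infty f(y,U_H)\frac{dy}{y^3}\Big]\ge(1-\epsilon)\gamma(K_H-1)-2C_\epsilon.$$
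Divide by $K_H$, let $H\to\infty$, and then let $\epsilon\to0$. ∎

### A.4 A model for the lower bounds

**Hidden types.** A *type* is a law for the pair $o=(r_X,r_Y)$ on $\{-1,1\}^2$. Given a distribution over types, take $L$ distinct texts, assign them independent types, and let $Z$ be uniform on these texts. This defines a random $P\in\mathcal P$, which lies in $\mathcal P_0$ if all types are product laws. As $L\to\infty$, $\theta(P)$ and $D(P)$ converge in probability to their averages over types.

Except on an event of probability at most $n^2/L$, the $Z_i$ are distinct. They then act only as external randomness, and the $n$ observations have independent hidden types. It therefore suffices to compare models with independent hidden types.

We use two kinds of types. At a text with *drift* $v$, the residuals are independent signs with mean $\tanh v$. A *decoy* with parameter $\rho$ has law $(1+\rho\,o_1o_2)/4$, so it has conditional covariance $\rho$ and no regression error. We assign it drift $0$.

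**Brownian replicates.** Give each text a Brownian motion $W$ with its drift, independent of $o$ given the type. Let $\tau_0:=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $W$ has moved by $\pm1$. These moves are independent signs with mean $\tanh v$, so they can serve as the successive replicates of either variable.

With the $j$th replicate, we reveal the whole path up to $\tau_j$, which can only help the test. If $K$ is a bounded stopping time for these revealed pieces, then $\tau_K$ is almost surely finite under every drift, and $\mathbb E_0\tau_K=\mathbb E_0K$ by Wald's identity.

**Conditioning on the observed pair.** Suppose the drift is $\pm x$ with equal probabilities, where $x\le1/4$. Then $o$ has the same law as at a decoy with $\rho=\tanh^2x$. Put $\ell_v:=e^{vW_t-v^2t/2}$. Given $o$, the likelihood ratio of the path against $P_0$ is
$$\tilde L_x=L_x+\tanh\big((o_1+o_2)x\big)\,\frac{\ell_x-\ell_{-x}}2,\qquad\text{so}\qquad \tfrac12L_x\le\tilde L_x\le(1+2x)L_x.$$
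All likelihood ratios below are evaluated at $\tau_K$, where they have mean one under $P_0$. We have
$$\frac{(\tilde L_x-1)^2}{\tilde L_x+1}\le4\frac{(L_x-1)^2}{L_x+1}+4x^2\frac{(\ell_x-\ell_{-x})^2}{L_x+1}\le4\frac{(L_x-1)^2}{L_x+1}+16x^2\big(\sqrt{\ell_x}-\sqrt{\ell_{-x}}\big)^2.$$
Moreover, $\mathbb E_0(\sqrt{\ell_x}-\sqrt{\ell_{-x}})^2=2-2\mathbb E_0e^{-x^2\tau_K/2}\le x^2\mathbb E_0K$. Theorem 3.2(ii) therefore gives, for each $o$,
$$\int_0^{1/4}\mathbb E_0\Big[\frac{(\tilde L_x-1)^2}{\tilde L_x+1}\Big]\frac{dx}{x^3}\le C\,\mathbb E_0K.\tag{A.4}$$

### A.5 Proof of the lower bound in Theorem 2.4 and of Proposition 2.5

By Pinsker's inequality, a valid test cannot have power $1-\alpha$ if the Kullback–Leibler divergence between the laws of its observations under an alternative model and a null model is at most $(1-2\alpha)^2$.

**The term $n^{-1/2}$.** Compare decoys with parameter $\theta$ at all texts to decoys with parameter $0$. The replicates have the same law in both models, so the divergence is at most $n\theta^2$.

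**The other two terms.** For $0<\lambda\le2^{-10}$, let $\mu(dx):=\lambda x^{-3}dx$ on $[\sqrt{2\lambda},1/4]$. Its total mass is at most $1/4$, and
$$S:=\int\tanh^2x\,\mu(dx)\in\Big[\tfrac18\lambda\log\tfrac1\lambda,\ \tfrac12\lambda\log\tfrac1\lambda\Big].$$
In the null model, the size of the drift follows $\mu$, with the remaining mass at $0$, and its sign is random. In the alternative model $Q$, a text with drift of size $x>0$ is replaced, with probability $\eta\in(0,1]$, by a decoy with parameter $\tanh^2x$. Averaged over types, $Q$ has $\theta=\eta S$ and $D=(1-\eta)S$.

The observed pair $o$ has the same law in both models. Let $\mu_o$ be the conditional law of the size given $o$ in the null model, restricted to positive sizes. Then $\mu_o\le2\mu$, so $\mu_o$ has mass at most $1/2$. Given $o$, the path has likelihood ratio $1+V$ in the null model and $1+(1-\eta)V$ under $Q$, where
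$$V:=\int(\tilde L_x-1)\,\mu_o(dx)\ge-\tfrac12.$$
Since $1+V\ge\int(\tilde L_x+1)\,d\mu_o$, the Cauchy–Schwarz inequality gives
$$\frac{V^2}{1+V}\le\int\frac{(\tilde L_x-1)^2}{\tilde L_x+1}\,\mu_o(dx).$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (A.4), the divergence at one text is at most
$$\eta^2\,\mathbb E_0\Big[\frac{V^2}{1+V}\Big]\le C\eta^2\lambda\,\mathbb E_0K\le2C\eta^2\lambda\,\mathbb E_Q[K\mid o].$$
The last step uses $1+(1-\eta)V\ge1/2$.

The likelihood ratio of everything the test sees is the product of the ratios at the individual texts. Given the sample, the external randomness and the paths at all other texts, the number $K_i$ of replicates at text $i$ is a bounded stopping time. Summing over $i$ and using $\sum_iK_i\le N$, the total divergence is at most $C\eta^2\lambda N$. It is therefore small enough whenever $\eta^2\lambda N\le a$, for a constant $a=a(\alpha)\in(0,2^{-10}]$.

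First take $\eta=1$ and $\lambda=a/N$. Then $D=0$ exactly, and $\theta\gtrsim\log(eN)/N$.

Next, for $\delta>0$, take $\lambda=2^{-10}\delta/\log(e/\delta)$, so that $2^{-13}\delta\le S<\delta$. If $\lambda\ge a/N$, the choice $\eta=\sqrt{a/(\lambda N)}$ gives $\theta\gtrsim\sqrt{\delta\log(e/\delta)/N}$. If $\lambda<a/N$, then, because $\sqrt\lambda\log(1/\lambda)$ increases on $(0,e^{-2})$,
$$\sqrt{\frac{\delta\log(e/\delta)}N}\le\frac{32\sqrt\lambda\log(1/\lambda)}{\sqrt N}\lesssim\frac{\log(eN)}N,$$
and the first choice suffices. This proves Theorem 2.4. ∎

*Proof of Proposition 2.5.* Under the alternative, let all texts be decoys with parameter $\theta$. Under the null, give each text a random sign $s$, put $r_Y=s$, and let $r_X$ be a sign with mean $\theta s$. The observed pairs have the same law. Given these pairs, each replicate of $X$ has mean $\theta r_{Y,i}$ under the null and mean $0$ under the alternative. The divergence of the null from the alternative is at most $N\theta^2$. ∎

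### A.6 Proof of Theorem 3.1(ii)

We may assume $h>0$, since otherwise we can change the sign of $r_Y$ in every type. Let $\theta:=h/\sqrt n$ and $N:=\lfloor c\sqrt n\log n\rfloor$. Under $Q_n$, let $Z$ be uniform on $n^3$ texts, all decoys with parameter $\theta$. Then $D(Q_n)=0$ and $T_n\to N(h,1)$.

Fix $\epsilon\in(0,1/8)$ and $s>0$, and take $M$ from Theorem 3.2(i). Define the probability measure
$$\nu(dx):=\frac{dx}{w\,x}\quad\text{on }[n^{-1/4+\epsilon},n^{-\epsilon}],\qquad w:=(\tfrac14-2\epsilon)\log n.$$
For $x$ in this range, consider the null model in which a text has drift $\pm x$ with probability $\theta/\tanh^2x$, and drift $0$ otherwise. The observed pairs have the same law as under $Q_n$. The likelihood ratio of this model against $Q_n$ is
$$\Lambda_x=\prod_{i=1}^n\big(1+p_{x,i}(\tilde L_{x,i}-1)\big),$$
where $p_{x,i}$ is the probability of a nonzero drift given the observed pair. Uniformly in $x$ and in that pair, $p_{x,i}=(1+o(1))\theta x^{-2}=o(1)$.

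**One text.** Fix the observed pair and drop the index $i$. After $j$ replicates, put
$$\Gamma(j):=\int\big(1+p_x(\min\{\tilde L_x,2M\}-1)\big)^{-s}\,\nu(dx).$$
Then $\Gamma(0)=1$, and $\Gamma(j)=1+o(1)$ uniformly. Taylor expansion and $\mathbb E_0\tilde L_x=1$ give, for every stopping time $K\le N$,
$$\mathbb E_0\Gamma(K)\le1+\int\Big(sp_x\,\mathbb E_0(\tilde L_x-2M)_++C_sp_x^2\,\mathbb E_0\big(\min\{\tilde L_x,2M\}-1\big)^2\Big)\nu(dx).$$
We use the two pointwise bounds
$$(\tilde L_x-2M)_+\le(1+2x)L_x1\{L_x\ge M\},$$
$$\big(\min\{\tilde L_x,2M\}-1\big)^2\le(2M+1)\frac{(\tilde L_x-1)^2}{\tilde L_x+1}.$$
Theorem 3.2(i) controls the first term. By (A.4) and $p_x=o(1)$, the second is $o(\theta/w)\,\mathbb E_0K$. Hence
$$\mathbb E_0\Gamma(K)\le1+\lambda\,\mathbb E_0K,\qquad\lambda:=\frac{s\theta}w\big(\gamma+\epsilon+o(1)\big),\tag{A.5}$$
where $\lambda$ depends neither on $K$ nor on the observed pair.

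**All texts.** At each text, define $\Gamma^*(N):=\Gamma(N)$ and, by backward recursion,
$$\Gamma^*(j):=\max\big\{\Gamma(j),\ \mathbb E_0[\Gamma^*(j+1)\mid\text{first }j\text{ pieces}]-\lambda\big\}.$$
Then $\Gamma^*(0)=\sup_K\mathbb E_0[\Gamma(K)-\lambda K]$, which equals $1$ by (A.5). Also $\Gamma^*\ge\Gamma\ge1-o(1)$, and one more replicate raises $\Gamma^*$ by at most $\lambda$ in conditional expectation.

Under $Q_n$, all paths are independent and have no drift. Whichever text the test chooses, one replicate therefore multiplies $\prod_i\Gamma_i^*$ by at most $1+\lambda(1+o(1))$ in conditional expectation. After at most $N$ replicates,
$$\mathbb E_{Q_n}\prod_i\Gamma_i(K_i)\le e^{\lambda N(1+o(1))}=e^{s\chi+o(1)},\qquad\chi:=\frac{ch(\gamma+\epsilon)}{1/4-2\epsilon}.$$

**Conclusion.** Let $\bar\Lambda:=\int\Lambda_x\,\nu(dx)$. Two applications of Jensen's inequality give
$$\log\bar\Lambda\ge\int\log\Lambda_x\,\nu(dx)\ge-\frac1s\sum_i\log\Gamma_i(K_i).$$
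Thus $\mathbb E_{Q_n}\bar\Lambda^{-s}\le e^{s\chi+o(1)}$. The assumption on the level gives $\mathbb E_{Q_n}[\bar\Lambda\,1\{\mathrm{reject}\}]\le\alpha+o(1)$. By Hölder's inequality,
$$Q_n(\mathrm{reject})\le\mathbb E_{Q_n}[\bar\Lambda\,1\{\mathrm{reject}\}]^{\frac s{s+1}}\ \mathbb E_{Q_n}[\bar\Lambda^{-s}]^{\frac1{s+1}}\le(\alpha e^\chi)^{\frac s{s+1}}+o(1).$$
Let $n\to\infty$, then $s\to\infty$, and then $\epsilon\to0$. The exponent $\chi$ tends to $4\gamma ch=\sqrt{2\pi e}\,ch$. ∎

### A.7 Proof of Theorem 3.1(i)

Let $\kappa:=4\gamma c^*$, so that $\beta(h)\le\alpha e^{\kappa|h|}$ for all $h$. Fix a sufficiently small $\epsilon\in(0,1/2)$. By Theorem 3.2(iii), there is an integer $H\ge2$ with
$$I_H\ge(1-\epsilon)\gamma K_H,\qquad K_H\ge\epsilon^{-6}.$$
Choose $y_1$ such that the range $[H^{-1/2},y_1]$ contributes at least $(1-\epsilon/2)I_H$ to $I_H$. Constants in $O(\cdot)$ may depend on these choices and on $s_0$ and $\alpha$, but not on $n$, $P$ or the text.

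**Probes.** At a given text, let $\sigma_X^2:=\epsilon^2+\mathbb E[r_X^2\mid Z]$, and likewise for $Y$. A *probe of $X$ at scale* $t\in\mathbb N$ has three steps.

1. Estimate $\sigma_X^2$ by $\epsilon^2$ plus the mean square of $\lceil\sqrt t\rceil$ replicates, and likewise for $Y$. Continue with probability $\hat\sigma_X\hat\sigma_Y/2$.
2. Draw up to $Ht$ fresh replicates of $X$ and add an independent random sign times $\epsilon$ to each, obtaining $\xi_1,\xi_2,\dots$. Abandon the probe at the first $j\ge t$ with $(\sum_{l\le j}\xi_l)^2\le\sum_{l\le j}\xi_l^2$.
3. If the probe survives, run the screen $F(\epsilon^2/\sqrt{Ht},\,n)$. Raise an *alarm* if $F=1$.

Probes of $Y$ are defined symmetrically.

Put $y:=\sqrt t\,\Delta_X/\sigma_X$. As $t\to\infty$, the following hold uniformly over all conditional laws with $y$ in a bounded set:

- (a) Step 1 continues with probability $(1+o(1))\sigma_X\sigma_Y/2$.
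- (b) Step 2 is survived with probability $P_y(\tau^*>H)+o(1)$.
- (c) Step 2 has expected cost $t(\mathbb E_y[\tau^*\wedge H]+o(1))$.

Claim (a) follows from boundedness and $\sigma_X,\sigma_Y\ge\epsilon$. For (b) and (c), take any sequence of laws along which $y$ converges. By Donsker's theorem for bounded triangular arrays and the law of large numbers,
$$v\mapsto\frac{(\sum_{l\le tv}\xi_l)^2-\sum_{l\le tv}\xi_l^2}{t\sigma_X^2}$$
converges in law to $W_v^2-v$ under $P_y$, locally uniformly. Almost surely, $W_1^2\ne1$, $\tau^*\ne H$, and the limit takes negative values immediately after $\tau^*$ if $\tau^*$ is finite. So $\tau^*\wedge H$ and $1\{\tau^*>H\}$ are almost surely continuous functionals, which proves both claims. The limits are continuous in $y$.

**Detection probabilities.** Let $\rho_X:=|\Delta_X|/\sigma_X$ and $t_1:=\lceil\sqrt n\log n\rceil$. Let $q_X(t)$ be the alarm probability of a probe of $X$ at scale $t$. We claim that there is an $a_0\in(0,1)$ such that $|\Delta_X|\le a_0$ implies
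$$\sum_{t\le t_1}\frac{q_X(t)}{t^2}\ge(1-\epsilon)^2I_H\,\sigma_X\sigma_Y\Big(\rho_X^2-\frac{y_1^2}{t_1}\Big).\tag{A.6}$$
We may assume $\rho_X^2>y_1^2/t_1$. Keep only the scales with $H^{-1/2}\le\rho_X\sqrt t\le y_1$. These are at most $t_1$, and they tend to infinity uniformly as $a_0\to0$.

At these scales $\Delta\ge\epsilon/\sqrt{Ht}$, so by Lemma A.1(ii) the screen returns $1$ with probability at least $1-C\epsilon^4\ge1-\epsilon$. Over the same scales, a Riemann sum with mesh $\rho_X^2$ gives, as $a_0\to0$,
$$\sum_t\frac{P_{\rho_X\sqrt t}(\tau^*>H)}{t^2}=(2+o(1))\,\rho_X^2\int_{H^{-1/2}}^{y_1}P_y(\tau^*>H)\frac{dy}{y^3}.$$
Since $P_y(\tau^*>H)$ is bounded away from zero on this range, (a) and (b) now give (A.6).

**The audit.** Draw one replicate of each variable at each of the first $\lceil\sqrt n\rceil$ texts. Let $\tilde s$ be the larger of $s_0$ and the root mean square of their products. Then
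$$\tilde s=\max(s_0,\bar s)+o_P(1),\qquad\bar s^2:=\mathbb E\big[\mathbb E[r_X^2\mid Z]\,\mathbb E[r_Y^2\mid Z]\big].$$
Put
$$\omega:=\frac{\kappa}{2(1-\epsilon)^2I_H\,\tilde s\sqrt n}.$$
For each text, each variable and each scale $t\le t_1$, run an independent Poisson number of probes with mean $\omega t^{-2}$. At each text, also run a Poisson number, with mean $2\kappa/(s_0\sqrt n)$, of *coarse screens* $F(\epsilon a_0,n)$, which raise an alarm when $F=1$.

The audit stops and fails if it would exceed its budget. Otherwise it passes if there is no alarm and $\hat s_R\ge s_0$. It suffices to analyse the process without the budget constraint.

**Level.** Given the sample and $\tilde s$, the number of alarms is Poisson. Consider a text with $\Delta\le a_0$. Apply (A.6) to both variables and use $\sigma_X\sigma_Y(\rho_X^2+\rho_Y^2)\ge2|\Delta_X\Delta_Y|$. The text contributes at least
$$\frac{\kappa|\Delta_X\Delta_Y|}{\tilde s\sqrt n}-O\Big(\frac1{t_1\sqrt n}\Big)$$
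to the Poisson mean. At a text with $\Delta>a_0$, each coarse screen raises an alarm with probability at least $1/2$, so the same bound holds. With $A_n:=n^{-1/2}\sum_i|\Delta_X(Z_i)\Delta_Y(Z_i)|$, we obtain
$$P(\text{pass}\mid\text{sample},\tilde s)\le1\{\hat s_R\ge s_0\}\exp\big(-\kappa A_n/\tilde s+O(1/\log n)\big).\tag{A.7}$$

Take any sequence in $\mathcal P_0$. Under $H_0$, $\mathbb E R=\mathbb E[\Delta_X\Delta_Y]$ and $\mathbb ER^2=\bar s^2$. Pass to a subsequence along which $\bar s\to s$ and $\mathbb EA_n\to A\in[0,\infty]$. Since $\operatorname{Var}(A_n)\le\min(1,\mathbb EA_n/\sqrt n)$, we have $A_n\to A$ in probability.

If $s<s_0$ or $A=\infty$, then by (A.7) the audit passes with probability tending to zero. Otherwise, pass to a further subsequence with $\sqrt n\,\mathbb ER/s\to h$, where $|h|\le A/s$. The central limit theorem gives $T_n\to N(h,1)$. By (A.7), the upper limit of the rejection probability is at most $\beta(h)e^{-\kappa|h|}\le\alpha$. This proves the uniform bound on the level.

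**No false alarms.** Now suppose $\sqrt nD(P_n)\to0$ and $\liminf\operatorname{Var}(R)>s_0^2$. Then $\hat s_R\ge s_0$ with probability tending to one. Choose $\zeta\in(0,\epsilon^4/(4H)]$ so small that $|y|\le\sqrt\zeta/\epsilon$ implies
$$\mathbb E_y[\tau^*\wedge H]\le K_H+1,\qquad P_y(\tau^*>H)\le3/H.$$
Call a probe *quiet* if $t\Delta^2\le\zeta$, and call a coarse screen quiet if $\Delta\le\epsilon a_0/2$.

Since $\sum_{t>\zeta/\Delta^2}t^{-2}\le2\Delta^2/\zeta$, the expected number of probes that are not quiet is $O(\sqrt nD(P_n))=o(1)$. By Markov's inequality, the same holds for the coarse screens. The expected number of quiet probes and screens is $O(\sqrt n)$, and by Lemma A.1(i) each raises an alarm with probability $O(1/n)$. So with probability tending to one, all probes and screens are quiet and none raises an alarm.

**Cost.** It remains to show that the quiet probes and screens stay within the budget. The coarse screens and the estimate $\tilde s$ cost $O_P(\sqrt n)$.

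Consider a quiet probe at a large scale $t$ that continues after Step 1. By (b), (c) and Lemma A.1(i), its remaining expected cost is at most
$$t(K_H+2)+\frac4H\cdot\frac{CHt}{\epsilon^4}\le(1+\epsilon/2)K_H\,t,$$
because $K_H\ge\epsilon^{-6}$ and $\epsilon$ is small. Step 1 costs $O(\sqrt t)$. At every scale, the cost of a quiet probe therefore has mean at most $\frac12(1+\epsilon)K_H\sigma_X\sigma_Y\,t+O(1)$ and second moment $O(t^2)$.

Given the sample and $\tilde s$, the total cost of the quiet probes is compound Poisson. Its variance is $O(\sqrt n\,t_1)=o(n\log^2n)$, and its mean is at most
$$\omega(1+\epsilon)K_H\log t_1\sum_{i=1}^n\sigma_X(Z_i)\sigma_Y(Z_i)+O(\sqrt n).$$
We have $\log t_1\sim\frac12\log n$. The Cauchy–Schwarz inequality and the law of large numbers give
$$\frac1n\sum_i\sigma_X(Z_i)\sigma_Y(Z_i)\le\sqrt{\bar s^2+3\epsilon^2}+o_P(1)\le\Big(1+\frac{2\epsilon}{s_0}\Big)\tilde s+o_P(1).$$
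Using $I_H\ge(1-\epsilon)\gamma K_H$ and $\kappa=4\gamma c^*$, the total cost is at most
$$\Big(c^*\,\frac{(1+\epsilon)(1+2\epsilon/s_0)}{(1-\epsilon)^3}+o_P(1)\Big)\sqrt n\log n.$$
Since $c>c^*$, a small enough $\epsilon$ makes this less than $c\sqrt n\log n$ with probability tending to one. ∎
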